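\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calH}{{\cal H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dN}{{{\bf N}}}
\newcommand{\E}{{{\bf E}}}
\newcommand{\prob}{{{\bf P}}}
\newcommand{\ou}{\overline{u}}
\newcommand{\uu}{\underline{u}}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{On the Amount of Experimentation of a Time-Inconsistent Decision Maker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
2020 Mathematics Subject Classification: 62C10, 91B06, 93E35.

\begin{abstract}
We characterize the discount functions under which a sophisticated decision maker experiments a finite amount in every sequential decision problem, and those under which a naive one does. Only geometric discounting belongs to both classes. We give the tight bound in each case; for a sophisticated decision maker it is the Macaulay duration of the discount function. We apply the method to a one-arm bandit problem.
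\end{abstract}

Keywords: experimentation, sequential decision problems, time inconsistency, hyperbolic discounting.

\section{Introduction}

A decision maker who wishes to learn must at times forgo the action that currently looks best. The expected reward $\Delta_n$ that she gives up in stage $n$ measures how much she experiments in that stage. Rosenberg, Solan and Vieille (2010), henceforth RSV, proved that an optimal decision rule satisfies $\E[\sum_n\Delta_n]\leq C\delta/(1-\delta)$, where $\delta$ is the discount factor and $C$ is the range of the rewards. Their bound is tight, and it holds for every information structure. Thus no promise of information can keep a Bayesian paying a fixed price forever.

We ask whether this guarantee survives when the reward $k$ stages ahead receives a general weight $d_k$ instead of $\delta^k$, and, if so, what replaces $\delta/(1-\delta)$. The decision maker is then time-inconsistent. Following Strotz (1955) and Pollak (1968), she is \emph{naive} if she takes in each stage the first step of a currently optimal plan, and \emph{sophisticated} if she best responds to her own future behavior. The argument of RSV relies on the recursive form of the payoff, and on the option of repeating the currently best action forever. The recursion is now lost. Moreover, a naive agent may keep deferring that option, and a sophisticated one cannot impose it on her future selves.

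Several lines of work bear on the question: (i) naive agents may procrastinate, and may pay to start projects that they never finish, as in Akerlof (1991) and O'Donoghue and Rabin (1999, 2008); (ii) present bias distorts learning in specific models, as in Carrillo and Mariotti (2000) or Borisova and Vellodi (2024); (iii) values and stopping times can be compared across discount functions, as in Quah and Strulovici (2013); (iv) the \emph{discounted} loss of a naive agent can be bounded in terms of her degree of inconsistency, as in Lattimore and Hutter (2011); and (v) in a repeated decision problem \emph{without learning}, sophisticated agents behave optimally provided that $d_{k+1}/d_k$ is nondecreasing, as shown by Vieille and Weibull (2002). To our knowledge, the total amount of experimentation has not been bounded for time-inconsistent agents.

This note answers the question for all nonincreasing and summable discount functions. Normalize $d_0=1$ and $C=1$. We show that the worst-case amount of experimentation is either infinite or exactly equal to
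\[
\frac{\sum_{k\geq 0}k\,d_k}{\sum_{k\geq 0}d_k}\quad\mbox{(sophisticated agent)},
\qquad\qquad
\sum_{k\geq 1}d_k\quad\mbox{(naive agent)},
\]
and we give explicit necessary and sufficient conditions for it to be finite. Both expressions reduce to $\delta/(1-\delta)$ under geometric discounting. The two conditions, however, point in opposite directions: under any other discount function, at least one of the two agents can be made to pay a constant price in every stage while learning nothing.

Under hyperbolic discounting, $d_k=(1+\alpha k)^{-\gamma}$ with $\gamma>1$, an intermediate regime appears. The experimentation $\Delta_n$ of a sophisticated agent always converges to zero, but its sum is finite in all problems only if $\gamma>2$. For $\gamma\leq 2$ we determine how fast the sum can grow. We end with a one-arm bandit problem in which our method yields a finite, closed-form bound even in this regime.

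\section{Setup and Results}

We use the decision problems of RSV. A parameter $\theta$ is drawn from a measurable space $\Theta$ according to a prior $\prob$. In each stage $n\geq 1$ the decision maker receives an observation, whose law depends in an arbitrary measurable way on $\theta$ and on the past. She then selects an action $a_n$ in a compact metric space $A$, and earns a reward $u(\theta,a_n)$, which she need not observe. The function $u$ is jointly measurable and continuous in the action, and $\ou=\max_a u(\theta,a)$ and $\uu=\min_a u(\theta,a)$ are integrable. We set $C:=\E[\ou]-\E[\uu]$. A problem is \emph{finite} if it has finitely many parameters, actions and observations.

A decision rule $\sigma$ assigns an action to every history, in a measurable way.\footnote{Randomization is covered by appending an independent uniform variable to each observation.} It induces a probability $\prob_\sigma$ and an expectation $\E_\sigma$. Let $\calH_n$ be the information available when $a_n$ is chosen, and set\footnote{Since $u(\theta,\cdot)$ is an integrable random element of the separable space of continuous functions on $A$, the conditional expectation has a version that is continuous in $a$, and a measurable maximizer exists.}
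\[
\ou_n:=\max_{a\in A}\E_\sigma[u(\theta,a)\mid\calH_n],\qquad
\Delta_n:=\ou_n-\E_\sigma[u(\theta,a_n)\mid\calH_n].
\]
An action that attains $\ou_n$ is called \emph{myopic}.

A \emph{discount function} is a nonincreasing sequence $(d_k)_{k\geq 0}$ of nonnegative numbers with $d_0=1$, $d_1>0$ and $T:=\sum_k d_k<\infty$. We associate with it
\[
t_k:=\sum_{j>k}d_j,\qquad m_k:=\frac{t_k}{d_k},\qquad
\mu:=\frac1T\sum_{k\geq 0}k\,d_k=\frac1T\sum_{k\geq 0}t_k\in(0,+\infty],
\]
with $m_k=0$ if $d_k=0$. Thus $m_k$ is the most that the decision maker would agree today to pay $k$ stages from now, in exchange for one unit in each subsequent stage. In reliability theory $(m_k)$ is known as the mean residual life, and in finance $\mu$ is known as the Macaulay duration.

The decision maker in stage $n$, or \emph{self} $n$, evaluates a rule $\pi$ by
\[
U_n^\pi:=\E_\pi\Big[\sum_{k\geq 0}d_k\,u(\theta,a_{n+k})\;\Big|\;\calH_n\Big].
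\]
Denote by $\tau[n]\sigma$ the rule that follows $\tau$ before stage $n$ and $\sigma$ from stage $n$ on.
\begin{itemize}
\item A rule $\sigma$ is \emph{sophisticated} if $U_n^{\tau[n]\sigma}\geq U_n^{\tau[n+1]\sigma}$, $\prob_\tau$-a.s., for every $n$ and every rule $\tau$. That is, $\sigma$ is a subgame perfect equilibrium of the game between the selves.
\item A rule $\sigma$ is \emph{naive} if for every $n$ there is a rule $\pi^n$, the plan of self $n$, that agrees with $\sigma$ in stages $1,\ldots,n$ and satisfies $U_n^{\pi^n}\geq U_n^{\sigma[n]\tau}$, $\prob_\sigma$-a.s., for every rule $\tau$.
\end{itemize}
In a finite problem optimal plans exist by compactness, and hence so do naive rules.

We start with sophisticated rules. Define recursively
\begin{equation}\label{def f}
f_n:=\max\Big\{0,\;d_n-\sum_{k=1}^{n-1}f_k\,d_{n-k}\Big\},\qquad n\geq 1,
\end{equation}
and consider the condition
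\begin{equation}\tag{S}
t_n\geq\sum_{k=1}^{n}f_k\,t_{n-k}\qquad\mbox{for every }n\geq 1.
\end{equation}
As Lemma \ref{lemma trap} will show, (S) says that a schedule of payments for information that is acceptable to all the selves who carry it out never harms an earlier self.

\begin{theorem}\label{theorem soph}
(a) If (S) holds, then in every decision problem every sophisticated rule $\sigma$ satisfies $\Delta_n\to 0$, $\prob_\sigma$-a.s. If moreover $\mu<\infty$, then
\[
\E_\sigma\Big[\sum_{n\geq 1}\Delta_n\Big]\leq \mu\,C.
\]
(b) If (S) fails, there are $\ep>0$, a finite problem with two parameters, and a sophisticated rule under which $\Delta_n=\ep$ for every $n$ and nothing is ever learned. If $d_1<1$, every sophisticated rule of that problem has these properties.
\end{theorem}

The last sentence shows that perpetual experimentation is not a matter of equilibrium selection. For naive rules the relevant condition is
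\begin{equation}\tag{N}
m_0\geq m_1\geq m_2\geq\cdots.
\end{equation}

\begin{theorem}\label{theorem naive}
(a) If (N) holds, then in every decision problem every naive rule $\sigma$ satisfies
\[
\E_\sigma\Big[\sum_{n\geq 1}\Delta_n\Big]\leq t_0\,C.
\]
(b) If (N) fails, there are $\ep>0$ and a finite problem with two parameters in which, under every naive rule, $\Delta_n=\ep$ for every $n$ and nothing is ever learned.
\end{theorem}

The two conditions compare as follows.

\begin{proposition}\label{prop compare}
If $(m_k)$ is nondecreasing, then (S) holds. If (S) holds, then $m_k\geq m_0$ for every $k$.\footnote{Neither implication can be reversed. If $\sum_k d_kz^k=1/(1-z/2-z^2/8)$, then $f=(\frac12,\frac18,0,0,\ldots)$ and (S) holds, although $m_1=\frac73>\frac{19}9=m_2$. If $d=(1,\frac13,\frac13,\frac16,\frac1{12},\ldots)$, then $m=(1,2,1,1,\ldots)$, but (S) fails for $n=2$.} Consequently, (S) and (N) hold together if and only if $d_k=\delta^k$ for some $\delta\in(0,1)$.
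\end{proposition}

This settles the usual specifications.
\begin{itemize}
\item \emph{Quasi-hyperbolic discounting} (Laibson (1997)): $d_k=\beta\delta^k$ for $k\geq 1$, with $0<\beta<1$. Here $m_0<m_1=m_2=\cdots$, so (N) fails and (S) holds, with
\[
\mu=\frac{\beta\delta}{(1-\delta)(1-\delta+\beta\delta)}.
\]
As $\delta\to 1$ this is equivalent to $1/(1-\delta)$, however strong the present bias.
\item \emph{Hyperbolic discounting} (Loewenstein and Prelec (1992)): $d_k=(1+\alpha k)^{-\gamma}$, with $\alpha>0$ and $\gamma>1$. Each ratio $d_{k+j}/d_k$, $j\geq 1$, is increasing in $k$, hence so is $m_k$. Again (N) fails and (S) holds, but $\mu<\infty$ if and only if $\gamma>2$.
\item \emph{Rolling horizon}: $d_k=\delta^k$ for $k<H$ and $d_k=0$ otherwise, with $0<\delta\leq 1$ and $H\geq 2$. Now (N) holds and (S) fails. The naive agent gives up at most $(\delta+\cdots+\delta^{H-1})C$, whereas the sophisticated one may experiment forever.
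\end{itemize}

The theorems also extend the incomplete learning result of Rothschild (1974) and Brezzi and Lai (2000). Take a bandit with finitely many arms, whose outputs are i.i.d.\ given the (possibly correlated) types, and whose mean outputs are a.s.\ distinct. As RSV observe, if two arms are pulled infinitely often, then both means are learned and $\Delta_n$ does not converge to zero. Hence a sophisticated agent under (S), and a naive agent under (N), a.s.\ settles on a single arm. This includes sophisticated hyperbolic agents with any $\gamma>1$.

Neither of our two constants can be lowered, for any discount function.

\begin{proposition}\label{prop tight}
For every $M<\mu$ there is a finite problem with $C=1$ and a sophisticated rule $\sigma$ such that $\E_\sigma[\sum_n\Delta_n]>M$. The same holds for naive rules, for every $M<t_0$.
\end{proposition}

There remains the case where (S) holds and $\mu=\infty$. It is governed by the truncated duration
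\[
\mu_N:=\frac1T\sum_{k\geq 0}\min\{k,N\}\,d_k=\frac1T\sum_{k<N}t_k.
\]

\begin{proposition}\label{prop growth}
Assume that (S) holds and $\mu=\infty$. In every problem, every sophisticated rule $\sigma$ satisfies $\E_\sigma[\sum_{n\leq N}\Delta_n]=o(\mu_N)$. Conversely, for every positive sequence $\eta_N\to 0$ there are a problem and a sophisticated rule under which $(\Delta_n)$ is deterministic and $\sum_{n\leq N}\Delta_n\geq\eta_N\mu_N$ for infinitely many $N$.
\end{proposition}

For hyperbolic discounting, $\mu_N$ is of order $N^{2-\gamma}$ if $\gamma<2$, and of order $\ln N$ if $\gamma=2$. The choice $\eta_N=\mu_N^{-1/2}$ yields a problem in which $\sum_n\Delta_n=\infty$. To sum up, \emph{experimentation is finite for all problems and all sophisticated rules if and only if (S) holds and $\mu<\infty$; it is finite for all problems and all naive rules if and only if (N) holds.}

\section{Proofs}

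\subsection{Preliminaries}

Fix a rule $\pi$. Being a maximum of martingales, $(\ou_n)$ is a submartingale, so that the informational gain $G_n:=\E_\pi[\ou_{n+1}\mid\calH_n]-\ou_n$ is nonnegative. Moreover,
\begin{equation}\label{budget}
\E_\pi[\Delta_n]\leq C,\qquad
\sum_{j\geq n}\E_\pi[G_j]\leq\E[\ou]-\E_\pi[\ou_n]\leq C.
\end{equation}
Define the \emph{surplus} of self $n$ as $Z_n^\pi:=U_n^\pi-T\ou_n$. Since $\ou_n$ depends only on the play before stage $n$, self $n$ ranks her options by their surplus. Given $\calH_n$, the reward in stage $n+k$ has the same expectation as $\ou_n+G_n+\cdots+G_{n+k-1}-\Delta_{n+k}$. Therefore
\begin{equation}\label{surplus}
Z_n^\pi=\E_\pi\Big[\sum_{k\geq 0}\big(t_kG_{n+k}-d_k\Delta_{n+k}\big)\;\Big|\;\calH_n\Big].
\end{equation}

We identify a sequence with its formal power series, writing $d(z)=\sum_k d_kz^k$, $f(z)=\sum_{k\geq 1}f_kz^k$, and so on. Note that
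\begin{equation}\label{d and t}
d(z)+(1-z)\,t(z)=T.
\end{equation}
Define $(q_k)_{k\geq 1}$ and $(p_k)_{k\geq 0}$ by
\begin{equation}\label{factor}
(1-f(z))\,d(z)=1-q(z),\qquad (1-f(z))\,t(z)=p(z).
\end{equation}
By (\ref{def f}), $q_k\geq 0$ and $f_kq_k=0$ for every $k\geq 1$. Also $p_0=t_0>0$, and (S) states that $p_k\geq 0$ for every $k$.

Given sequences $(x_n)$ and $(g_n)$, put $s_n:=\sum_{k\geq 0}(t_kg_{n+k}-d_kx_{n+k})$. Collecting terms in $s_n-\sum_{k\geq 1}f_ks_{n+k}$ and using (\ref{factor}), we obtain
\begin{equation}\label{key}
s_n+x_n=\sum_{k\geq 1}f_k\,s_{n+k}+\sum_{k\geq 1}q_k\,x_{n+k}+\sum_{k\geq 0}p_k\,g_{n+k},
\end{equation}
provided that the double series converges absolutely. This identity replaces the recursion of dynamic programming.\footnote{When $q=0$, the $f_k$ are the weights of altruism toward future selves studied by S\'aez-Mart\'{\i} and Weibull (2005); see also Vieille and Weibull (2002). In general those weights may be negative, which is the reason for the truncation in (\ref{def f}).} It holds for any triple $(f,q,p)$ that satisfies (\ref{factor}), where $f$ and $q$ have no constant term.

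\begin{lemma}\label{lemma series}
If $d_1<1$, then $\sum_kf_k<1$. If (S) holds, then $d_1<1$, and the coefficients of $r(z):=t(z)/d(z)$ satisfy $0\leq r_k\leq t_k$ and $\sum_kr_k=\mu$.
\end{lemma}

\begin{proof}
Let $\varphi_n:=1-f_1-\cdots-f_n$, with $\varphi_0=1$. Since $d$ is nonincreasing, (\ref{def f}) gives $f_n\leq\max\{0,d_n\varphi_{n-1}\}$. By induction, $\varphi_n\geq\prod_{k=1}^n(1-d_k)$. This product is bounded away from zero when $d_1<1$, because $d$ is summable.

For $n=1$, (S) reads $t_0-d_1\geq d_1t_0$, which forces $d_1<1$. By (\ref{factor}), $r=p/(1-q)=p\,(1+q+q^2+\cdots)$, so its coefficients are nonnegative. The identity $r(z)d(z)=t(z)$ then yields $r_k\leq t_k$ and $T\sum_kr_k=\sum_kt_k$.
\end{proof}

A \emph{schedule} is a finite sequence $x_1,\ldots,x_L$ of nonnegative numbers. We view them as fees, paid in stages $1,\ldots,L$, for information worth one unit in every stage after $L$. Accordingly, we set $x_n=0$ for all other integers $n$, $g_L=1$, and $g_n=0$ for $n\neq L$. Then $s_n=0$ for $n>L$, and
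\[
s_n=t_{L-n}-\sum_{j=\max\{n,1\}}^{L}d_{j-n}\,x_j\qquad\mbox{for every integer }n\leq L.
\]
The schedule is a \emph{trap} if $s_1,\ldots,s_L\geq 0$ and $s_0<0$.

\begin{lemma}\label{lemma trap}
(i) If some triple $(f,q,p)$ with nonnegative coefficients satisfies (\ref{factor}), and in particular if (S) holds, there is no trap. (ii) If (S) fails, there is a trap with $s_1,\ldots,s_L>0$.
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{key}) with $n=0$.

For (ii), let $L\geq 1$ be the first index with $p_L<0$. For $n=L,L-1,\ldots,1$ successively, put
\[
w_n:=\sum_{k=1}^{L-n}\big(f_ks_{n+k}+q_kx_{n+k}\big)+p_{L-n},
\qquad
x_n:=\begin{cases}w_n&\mbox{if }f_n>0,\\ 0&\mbox{if }f_n=0.\end{cases}
\]
By (\ref{key}), $s_n=w_n-x_n$. By backward induction, $w_n$, $x_n$ and $s_n$ are nonnegative. In addition $f_ns_n=0$, and $q_nx_n=0$ because $f_nq_n=0$. Hence (\ref{key}) with $n=0$ reduces to $s_0=p_L<0$, and we have a trap.

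We claim that $t_{L-1}>0$. Otherwise $s_1\geq 0$ would imply $d_{j-1}x_j=0$, hence $d_jx_j=0$, for $j=1,\ldots,L$, and this would give $s_0=t_L\geq 0$. Now multiply all fees by $1-\eta$. This changes $s_n$ into $(1-\eta)s_n+\eta t_{L-n}$, which for small $\eta>0$ is positive for $1\leq n\leq L$ and negative for $n=0$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem soph}(a)}

A sophisticated self cannot commit her successors to the current myopic action. We first show that under (S) she nevertheless gets at least what such a commitment would yield.

\begin{lemma}\label{lemma IR}
Assume either that (S) holds, or that $d_1<1$ and the problem provides no observations. If $\sigma$ is sophisticated, then $Z_n^{\tau[n]\sigma}\geq 0$, $\prob_\tau$-a.s., for every $n$ and $\tau$.
\end{lemma}

\begin{proof}
In both cases $\sum_kf_k<1$, by Lemma \ref{lemma series}, and $p_kG_{n+k}\geq 0$ under every rule. Write $Z^-=\max\{0,-Z\}$, and let
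\[
K:=\sup_{n,\tau}\E_\tau\Big[\big(Z_n^{\tau[n]\sigma}\big)^-\Big].
\]
By (\ref{budget}) and (\ref{surplus}), $K\leq TC$. Fix $n$ and $\tau$. Let $\pi$ be the rule that follows $\tau$ before stage $n$, plays a myopic action in stage $n$, and follows $\sigma$ afterwards. Apply (\ref{key}) along each play of $\pi$, with $x=\Delta$ and $g=G$; by (\ref{budget}) the double series converges absolutely, a.s.\ and in $L^1$. Since $\sigma$ is sophisticated and $\Delta_n=0$ under $\pi$, conditioning on $\calH_n$ yields
\[
Z_n^{\tau[n]\sigma}\;\geq\;Z_n^\pi\;\geq\;\sum_{k\geq 1}f_k\,\E_\pi\big[Z_{n+k}^\pi\mid\calH_n\big]\;\geq\;-\sum_{k\geq 1}f_k\,\E_\pi\big[(Z_{n+k}^\pi)^-\mid\calH_n\big].
\]
For $k\geq 1$ we have $\pi=\pi[n+k]\sigma$, so $\E_\pi[(Z_{n+k}^\pi)^-]\leq K$. It follows that $K\leq K\sum_kf_k$, whence $K=0$.
\end{proof}

Assume (S), and let $\sigma$ be sophisticated. By Lemma \ref{lemma IR} and (\ref{surplus}),
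\begin{equation}\label{pointwise}
\Delta_n\leq t_0\,\E_\sigma\Big[\sum_{j\geq n}G_j\;\Big|\;\calH_n\Big].
\end{equation}
The right-hand side is a nonnegative supermartingale whose expectation tends to zero. Hence $\Delta_n\to 0$ a.s.

Next set $x_n:=\E_\sigma[\Delta_n]$ and $g_n:=\E_\sigma[G_n]$. Lemma \ref{lemma IR} gives
\begin{equation}\label{constraints}
\sum_{j\geq n}d_{j-n}\,x_j\leq\sum_{j\geq n}t_{j-n}\,g_j\qquad\mbox{for every }n\geq 1.
\end{equation}
Let $\lambda(z):=1/\big((1-z)d(z)\big)$. Multiplying (\ref{d and t}) by $\lambda(z)$ shows that $\lambda_k=(1+r_k)/T$, which is positive by Lemma \ref{lemma series}. Multiply (\ref{constraints}) by $\lambda_{n-1}$ and sum over $n=1,\ldots,N$.

On the left, the coefficient of $x_j$ is nonnegative, and for $j\leq N$ it equals $1$, since $\lambda(z)d(z)=1/(1-z)$. On the right, since $\lambda(z)t(z)=r(z)/(1-z)$, the coefficient of $g_j$ for $j\leq N$ is
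\[
R_j:=r_0+\cdots+r_{j-1}.
\]
For $j>N$ it is at most $R_N$, because $(t_k)$ is nonincreasing. Thus
\begin{equation}\label{refined}
\E_\sigma\Big[\sum_{n\leq N}\Delta_n\Big]\leq\sum_{j\geq 1}R_{\min\{j,N\}}\,g_j.
\end{equation}
Since $R_j\leq\mu$ and $\sum_jg_j\leq C$, the result follows.

\subsection{Proof of Theorem \ref{theorem soph}(b)}\label{section guess}

We use a \emph{guessing problem}. The parameter is uniform on $\{-1,1\}$. An action consists of a guess $b\in\{-1,1\}$ and a fee $y$, chosen from a finite set of nonnegative numbers that contains $0$. The reward, which is not observed, is $\theta b-y$. After certain sequences of fees $\theta$ is revealed, and there is no other observation. Thus $\ou_n=1$ once $\theta$ is revealed. Until then $\ou_n=0$, and $\Delta_n$ is the fee.

The idea is to let the decision maker pay for postponing a trap. Take $x_1,\ldots,x_L$ as in Lemma \ref{lemma trap}(ii). Since $s_0<0$ and $s_n\to 0$ as $n\to-\infty$, the minimum of $s_n$ over $n\leq 0$ is attained, and there is a smallest index $-h\leq 0$ that attains it. Then $s^*:=\inf_{n<-h}s_n$ satisfies $s_{-h}<s^*\leq 0$. Choose $\ep>0$ such that
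\begin{equation}\label{eps}
s^*-\ep T>s_{-h}.
\end{equation}
The available fees are $0,\ep,x_1,\ldots,x_L$. Let $\nu$ be the first stage in which the fee differs from $\ep$. The parameter is revealed, at the beginning of stage $\nu+h+L+1$, if and only if $\nu<\infty$ and the fee in stage $\nu+h+j$ is $x_j$ for each $j=1,\ldots,L$.

Let $\sigma$ guess $\theta$ when it is known and $1$ otherwise, and choose fees as follows:
\begin{itemize}
\item pay $\ep$ if all earlier fees were $\ep$;
\item pay $x_j$ in stage $\nu+h+j$, $1\leq j\leq L$, if the preceding $j-1$ fees were $x_1,\ldots,x_{j-1}$;
\item pay $0$ in all other cases.
\end{itemize}
In the first case the current self gets $-\ep T$ by conforming, and at most $s_{-h}<-\ep T$ with another fee. In the second she gets $s_j>0$ by conforming, and at most $0$ with another fee. In the third, her action is myopic and has no effect on later rewards. So $\sigma$ is sophisticated, and it pays $\ep$ forever.

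Now assume that $d_1<1$, and take any sophisticated rule. After a history at which $\theta$ has been revealed, or can no longer be revealed, the continuation is a problem with no observations. By Lemma \ref{lemma IR} and (\ref{surplus}), all actions from there on are myopic. By backward induction on $j$, and since $s_j>0$, self $\nu+h+j$ pays $x_j$ whenever $x_1,\ldots,x_{j-1}$ have been paid. The fees after stage $\nu+h$ are thus determined. By backward induction again, selves $\nu+1,\ldots,\nu+h$ pay $0$.

Consider finally a self all of whose predecessors paid $\ep$. Her best fee other than $\ep$ is $0$, and it is strictly better than the remaining ones; it gives her $s_{-h}$. Suppose that she pays $\ep$. If the first later self who does not pay $\ep$ comes $k\geq 1$ stages after her, that self pays $0$, and she gets
\[
s_{-h-k}-\ep(d_0+\cdots+d_{k-1})\geq s^*-\ep T.
\]
If there is no such self, she gets $-\ep T\geq s^*-\ep T$. By (\ref{eps}) she strictly prefers to pay $\ep$.

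\subsection{Proof of Theorem \ref{theorem naive}}

(a) Put $\kappa_k:=m_{k+1}/(1+m_{k+1})\in[0,1)$. By (N) this sequence is nonincreasing. From $m_kd_k=t_k=(1+m_{k+1})d_{k+1}$ and $m_k\geq m_{k+1}$ we get
\begin{equation}\label{kappa}
t_{k+1}=\kappa_kt_k,\qquad d_{k+1}\geq\kappa_kd_k.
\end{equation}
Let $\sigma$ be naive, with plans $(\pi^n)$, and let $V_n:=\E_\sigma[Z_n^{\pi^n}]$. Planning to repeat the current myopic action gives surplus zero, so $V_n\geq 0$.

We compare $V_n$ with $V_{n+1}$ by a summation by parts, in the spirit of Quah and Strulovici (2013). Fix $n$, and set $b_k:=\E_{\pi^n}[t_kG_{n+1+k}-d_k\Delta_{n+1+k}]$. By (\ref{surplus}) and (\ref{kappa}), and since $\pi^n$ agrees with $\sigma$ up to stage $n$,
\begin{equation}\label{Vn}
V_n\leq\E_\sigma[t_0G_n-\Delta_n]+\sum_{k\geq 0}\kappa_kb_k.
\end{equation}
For each $J\geq 1$, self $n+1$ could plan to follow $\pi^n$ up to stage $n+J$, and then to repeat forever the action that is myopic in stage $n+J+1$. The expected surplus of this plan is $B_J:=b_0+\cdots+b_{J-1}$. Hence $B_J\leq V_{n+1}$, and
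\[
\sum_{k<J}\kappa_kb_k=\sum_{k=1}^{J-1}(\kappa_{k-1}-\kappa_k)B_k+\kappa_{J-1}B_J\leq\kappa_0V_{n+1}\leq V_{n+1}.
\]
Letting $J\to\infty$ and substituting in (\ref{Vn}), we obtain
\[
\E_\sigma[\Delta_n]\leq t_0\E_\sigma[G_n]+V_{n+1}-V_n.
\]
By (\ref{budget}) and (\ref{surplus}), $V_{N+1}\leq t_0(\E[\ou]-\E_\sigma[\ou_{N+1}])$. Summing over $n\leq N$ therefore gives $\E_\sigma[\sum_{n\leq N}\Delta_n]\leq t_0(\E[\ou]-\E_\sigma[\ou_1])\leq t_0C$.

\medskip
(b) Let $k\geq 1$ satisfy $m_k>m_{k-1}$; in particular $d_k>0$. Choose $x\in(m_{k-1},m_k)$ and $0<\ep<\min\{x,d_k(m_k-x)\}$. Consider the guessing problem of Section \ref{section guess} with fees $0$, $\ep$ and $x$, in which $\theta$ is revealed right after the sequence of all past fees takes the form
\[
(\underbrace{\ep,\ldots,\ep}_{j\ \mathrm{times}},\underbrace{0,\ldots,0}_{k-1\ \mathrm{times}},x)\qquad\mbox{for some }j\geq 1.
\]
Suppose that all fees before stage $n$ were $\ep$. Completing the pattern with $j=n$ is worth $d_k(m_k-x)-\ep>0$ to self $n$. A plan that does not pay $\ep$ in stage $n$ either never learns $\theta$, and is worth at most $0$, or completes the pattern with $j=n-1$, and is worth at most $d_{k-1}(m_{k-1}-x)<0$. Every optimal plan thus starts with the fee $\ep$, and the claim follows by induction on $n$.

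\subsection{Proof of Proposition \ref{prop compare}}

We use the theorem of Kaluza (1928): if $c_0=1$, $c_k>0$, and $c_{k+1}/c_k$ is nondecreasing, then $1-1/c(z)$ has nonnegative coefficients.

Let $(m_k)$ be nondecreasing. Then all $t_k$ are positive, and $t_{k+1}/t_k=m_{k+1}/(1+m_{k+1})$ is nondecreasing. Hence $\tilde f(z):=1-t_0/t(z)$ has nonnegative coefficients. By (\ref{d and t}), the equations (\ref{factor}) are satisfied by $\tilde f$, $\tilde q(z):=T\tilde f(z)-t_0z$ and $\tilde p(z):=t_0$. The coefficients of $\tilde q$ are nonnegative as well, since
\[
\tilde q_1=(1+m_0)\frac{m_1}{1+m_1}-m_0=\frac{m_1-m_0}{1+m_1}\geq 0.
\]
By Lemma \ref{lemma trap}(i) there is no trap, and by Lemma \ref{lemma trap}(ii), (S) holds.

Conversely, assume (S). If there were a first index $L\geq 1$ with $t_L<d_Lt_0$, the schedule $(0,\ldots,0,t_0)$ of length $L$ would be a trap. So $t_k\geq d_kt_0$ for all $k$. In particular $d_k>0$ implies $t_k>0$, hence $d_{k+1}>0$. All $d_k$ are thus positive, and $m_k\geq t_0=m_0$.

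It follows that (S) and (N) hold together if and only if $(m_k)$ is constant. Since $m_kd_k=(1+m_{k+1})d_{k+1}$, this means that $d$ is geometric.

\subsection{Proof of Proposition \ref{prop tight}}

We recalibrate the example with which RSV prove that their bound is tight. Fix $c\in(0,1)$ and an integer $\ell\geq 2$. The parameter is uniform on $\{1,\ldots,\ell\}$, the actions are $0,1,\ldots,\ell$, and the reward is $1$ if $a=\theta$ and $0$ otherwise, so that $C=1$. As long as only action $0$ has been used, $\theta$ is revealed after each stage with probability $c$. There is no other observation.

Call a history \emph{active} if only action $0$ has been used and $\theta$ is still unknown. Let $\sigma$ play $0$ at active histories and a myopic action elsewhere. At an active history, $\Delta_n=1/\ell$ and $G_n=c(\ell-1)/\ell$, so
\[
\E_\sigma\Big[\sum_{n\geq 1}\Delta_n\Big]=\frac1{\ell c}.
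\]
At all other histories nothing more can be learned, and $\sigma$ is optimal for every self. At an active history, any action other than $0$ yields a surplus of at most zero, whatever is played later.

By (\ref{surplus}), the surplus under $\sigma$ at an active history is
\[
\frac1\ell\sum_{k\geq 0}z^k\big(c(\ell-1)t_k-d_k\big)=\frac{c(\ell-1)\,t(z)-d(z)}{\ell},\qquad\mbox{where }z=1-c.
\]
Hence $\sigma$ is sophisticated for $\ell=1+\lceil d(z)/(c\,t(z))\rceil$. With this choice $1/(\ell c)\to\sum_kt_k/T=\mu$ as $c\to 0$.

Take instead $\ell=1+\lceil 1/(ct_0)\rceil$. At an active history, the plan of playing $0$ once and myopically afterwards has surplus $(c(\ell-1)t_0-1)/\ell\geq 0$. Some optimal plan therefore starts with action $0$, and $\sigma$ is naive. With this choice $1/(\ell c)\to t_0$ as $c\to 0$.

\subsection{Proof of Proposition \ref{prop growth}}

Since $r(z)d(z)=t(z)$, we have $T\mu_N=\sum_{k<N}d_kR_{N-k}$, so $\mu_N\leq R_N$. By Lemma \ref{lemma series}, $R_N\to\infty$ and $(r_k)$ is bounded, so $R_{N-k}/R_N\to 1$ for each $k$. By dominated convergence, $\mu_N/R_N\to 1$. Divide (\ref{refined}) by $R_N$. The right-hand side tends to zero, again by dominated convergence, which proves the first claim.

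For the converse, choose an infinite set $I\subseteq\dN$ with $\sum_{j\in I}\eta_j<\infty$. Let $g_j=\eta_j$ for $j\in I$ and $g_j=0$ otherwise, and put
\[
x_n:=\sum_{k\geq 0}r_kg_{n+k}\leq X:=t_0\sum_{j\geq 1}g_j.
\]
The parameter is a sequence $(\theta_j)_{j\geq 1}$ of independent uniform signs. An action is a pair $(b,y)\in\{-1,1\}^{\dN}\times[0,X]$, and the reward is $\sum_jg_j\theta_jb_j-y$. At the beginning of stage $n+1$ the decision maker observes $\theta_n$ if her fees so far were $x_1,\ldots,x_n$, and nothing otherwise.

Let $\sigma$ set $b_j=\theta_j$ for the revealed coordinates and $b_j=1$ for the others. Let it pay $x_n$ in stage $n$ if the earlier fees were $x_1,\ldots,x_{n-1}$, and $0$ otherwise. As long as the fees conform, $\Delta_n=x_n$ and $G_n=g_n$ under $\sigma$, and the surplus of self $n$ is
\[
\sum_{k\geq 0}t_kg_{n+k}-\sum_{k\geq 0}d_kx_{n+k}=0,
\]
because $r(z)d(z)=t(z)$. Another fee ends all learning and gives a surplus of at most zero, and another guess cannot raise the current reward and has no effect on later ones. Once the fees have ceased to conform, $\sigma$ is myopic and nothing can be learned. Hence $\sigma$ is sophisticated. For every $N\in I$,
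\[
\sum_{n\leq N}\Delta_n\geq g_N\sum_{n\leq N}r_{N-n}=\eta_NR_N\geq\eta_N\mu_N.
\]

\section{Application}

Inequality (\ref{refined}) assigns the weight $R_j$ to information obtained in stage $j$. It therefore improves on Theorem \ref{theorem soph} when most information must arrive early. We illustrate this with a one-arm bandit problem, under any discount function that satisfies (S).

A safe treatment yields $0$. A new treatment is of type $\theta_0$ or $\theta_1$, with equal probabilities. Given $\theta_i$, its outcomes are i.i.d.\ with a finitely supported law $P_i$, whose mean is $-1$ for $i=0$ and $1$ for $i=1$. Outcomes are recorded during a trial, which ends for good the first time the safe treatment is chosen. Afterwards both treatments remain available, but nothing is observed. This problem is finite, so sophisticated rules exist (see Lattimore and Hutter (2011, Theorem 18)). Let $\sigma$ be any of them, and let
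\[
\rho:=\sum_y\sqrt{P_0(y)P_1(y)}<1
\]
be the Hellinger affinity of the two laws.

Denote by $\psi_n$ the posterior probability of $\theta_1$ in stage $n$. Then $\ou_n=\max\{0,2\psi_n-1\}$ and $\E_\sigma[\ou\mid\calH_n]=\psi_n$, so that
\begin{equation}\label{remaining}
\E_\sigma\Big[\sum_{j\geq n}G_j\;\Big|\;\calH_n\Big]\leq\psi_n-\ou_n=\min\{\psi_n,1-\psi_n\}.
\end{equation}
If the new treatment is used when $\psi_n<1/2$, then (\ref{pointwise}) and (\ref{remaining}) give $1-2\psi_n\leq t_0\psi_n$. It is therefore never used at beliefs below $1/(2+t_0)$.

Let $A_k$ be the event that the new treatment is used in each of the first $k$ stages. Outside $A_k$ we have $G_j=0$ for all $j>k$. Hence, by (\ref{remaining}),
\begin{align*}
\sum_{j>k}\E_\sigma[G_j]&\leq\E_\sigma\big[{\bf 1}_{A_k}\min\{\psi_{k+1},1-\psi_{k+1}\}\big]\\
&\leq\frac12\sum_{y_1,\ldots,y_k}\min\Big\{\prod_{i=1}^kP_0(y_i),\prod_{i=1}^kP_1(y_i)\Big\}\leq\frac{\rho^k}2,
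\end{align*}
where the last step bounds the minimum by the geometric mean. Letting $N\to\infty$ in (\ref{refined}), we conclude that
\[
\E_\sigma\Big[\sum_{n\geq 1}\Delta_n\Big]\leq\sum_{k\geq 0}r_k\sum_{j>k}\E_\sigma[G_j]\leq\frac{r(\rho)}2=\frac{1}{2(1-\rho)}\left(\frac{\sum_kd_k}{\sum_kd_k\rho^k}-1\right).
\]
This bound is finite even when $\mu=\infty$, so it covers hyperbolic discounting for every $\gamma>1$. For quasi-hyperbolic discounting it equals
\[
\frac{\beta\delta}{2(1-\delta)\big(1-(1-\beta)\delta\rho\big)}.
\]

\end{document}
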